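# The Cost of Universality for Noisy Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what it costs to move the susceptibilities of noisy Turing machines [SSMT26] from a pseudo-universal machine, whose alphabet contains the states it simulates, to a single universal Turing machine. For machines with $n$ states and $n$ symbols, reproducing the susceptibilities takes exactly $(3^{n-1}-2^n+1)/2$ ternary squares per next-state entry and is impossible with binary squares. Preserving only the zero set of the loss takes exactly $2^{n-1}-1$ binary squares. It also takes time $2^{n^{\Omega(1)}}$, even when every noisy entry is a single bit. The symmetry theorem of [SSMT26] fails whenever states are stored in $o(n)$ bits. With $n$ bits, a polynomial-time universal machine satisfies it and approximates the loss to any precision.

## 1 Introduction

We ask how much of the interpretability theory of Snikkers, Salazar, Murfet and Troiani [SSMT26] survives when machines are run on one fixed universal Turing machine (UTM).

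A *noisy Turing machine* with alphabet $\Sigma$ and states $Q$ is a point of
$$W=\prod_{(\sigma,s)\in\Sigma\times Q}\Delta\Sigma\times\Delta Q\times\Delta\mathrm{Dir},\qquad \mathrm{Dir}=\{-1,0,1\},$$
where $\Delta Z$ denotes the simplex of distributions on $Z$. The vertices of $W$ are the codes $[M]$ of ordinary machines. A simulator with $w\in W$ on its description tape propagates uncertainty by the naive Bayesian rule of [CM18], which treats all reads as independent. Its error probabilities on a task define a loss $H$ on $W$, and from $H$ one obtains the susceptibility matrix $\chi([M])$.

Two theorems of [SSMT26] connect this matrix to the algorithm of $M$. The *rank bound* (Theorem 4.5 there) says that two blocks have rank at most $2$ when accepting and rejecting runs share no non-initial state. The *symmetry theorem* (Theorem 4.13 there) says that a relabelling which fixes $M$ also fixes $\chi([M])$.

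The simulator shown there to satisfy the hypotheses of both theorems is the *lookup pseudo-UTM*. It holds a whole simulated state in one square, so each pair $(\Sigma,Q)$ needs its own simulator. Earlier work has the same restriction. Xu [Xu21] introduced simulations that preserve the naive rule and constructed a pseudo-UTM that does so. Murfet and Troiani also use a pseudo-UTM, and raise the question of a real UTM in [MT25, Appendix A.7].

A real UTM must spread a state over several squares. Call their number the *width*. Classically, logarithmic width and polynomial time suffice. Our two main results show that for noisy machines both become exponential. The lower bounds allow any analytic encoding of each entry, and the matching constructions use linear encodings. Table 1 summarises the results.

| What is preserved | Least width | Time to simulate $n$ steps |
|---|---|---|
| The rank bound | $\lceil\log_2 n\rceil$, binary | polynomial |
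| The symmetry theorem | from $\lfloor (n-3)/2\rfloor$ to $n$, binary | polynomial |
| Output probabilities within $\delta\in(0,\frac12)$ | $n-1$ or $n$, binary | polynomial in $n$ and $\log\frac1\delta$ |
| The zero set of the loss | $2^{n-1}-1$, binary | from $2^{n^{\Omega(1)}}$ to $2^{O(n)}$ |
| All susceptibilities | $(3^{n-1}-2^n+1)/2$, ternary | from $2^{n^{\Omega(1)}}$ to $2^{O(n)}$ |

*Table 1. The cost of a universal machine, for $|\Sigma|=|Q|=n$.*

### 1.1 Exact losses and long descriptions

**Theorem (Informal).** *There is a UTM which gives every machine the same susceptibilities as its lookup pseudo-UTM. The least number of ternary squares in which such a UTM can store a next-state entry is the number of partitions of $Q$ into three blocks. For the zero set of the loss, the same holds with binary squares and two blocks.* See Theorems 4.1 and 5.3 for the formal statements.

The optimal encoding is the long code of [BGS98]. A related encoding by subsets of states was used by Bund, Lenzen and Medina [BLM18] to build hazard-free circuits for transducers. Those circuits track which values are possible. Here the code carries the probabilities themselves, and we show that none of its squares can be spared.

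### 1.2 Flat faces and long running times

The width bound arises from storing a large simplex in small squares. One might hope to avoid it by allowing each entry to vary between just two values. Descriptions are then short, but the running time is still exponential.

**Theorem (Informal).** *A UTM that preserves the zero set of the loss needs $2^{n^{\Omega(1)}}$ steps to simulate $n$ steps of machines with $n$ states and $n$ symbols, even if every noisy entry is a single bit.* See Theorem 4.6 for the formal statement.

So for every faster UTM there is a face of $W$ on which the lookup loss vanishes identically, while the loss reported by the UTM is positive almost everywhere. The local geometry of the loss is therefore not preserved by any polynomial-time universal simulation, even up to constant factors.

The closest earlier lower bound is that of Ikenmeyer et al. [IKL+19]: removing the *hazards* of a circuit, meaning outputs that are needlessly uncertain, can have exponential cost. A universal machine that removes them in exponential time appears in [BLM26]. Our simulator has a weaker obligation. It may keep every hazard of the simulated machine and must only avoid adding new ones.

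The proof uses the hazard-free communication game of [IKS21] and the lifting theorem of [GGKS20]. Its main step turns a short resolution refutation into a small noisy Turing machine, which passes a witness literal through the refutation. Atserias and Bonet [AB04] use a similar idea in proof complexity.

### 1.3 Further contributions

We show that the symmetry theorem requires linear width (Theorem 4.2), so it fails for every UTM that writes states as binary numerals. The last step of the proof adapts the lower bound on the essential dimension of the symmetric group [BR97].

We also construct a polynomial-time UTM of linear width which satisfies both theorems of [SSMT26] exactly and approximates the lookup model uniformly (Theorem 5.4). It uses a variant of the Bernoulli race [DHKN17]. Thus the exponential bounds concern the exact geometry of the loss, and do not apply to numerical approximation.

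## 2 Noisy Turing machines and their hosts

Throughout, $\Sigma$ contains the blank $\square$ and another symbol $\#$, and $Q$ contains distinct states $q_0,q_{\rm acc},q_{\rm rej}$. We write $e_z$ for the point mass at $z$.

### 2.1 The lookup model

A *component* is a triple $C=(\sigma,s,Z)$ with $Z\in\{\Sigma,Q,\mathrm{Dir}\}$. It indexes the factor $W_C=\Delta Z$ of $W$.

**Definition 2.1.** A noisy configuration consists of a state $\mathbf q\in\Delta Q$ and squares $\boldsymbol\sigma_i\in\Delta\Sigma$ for $i\in\mathbb Z$, with the head at $0$. One step of $w\in W$ is
$$\mathbf o_Z=\sum_{\sigma}\boldsymbol\sigma_0(\sigma)\sum_{s}\mathbf q(s)\,w_{(\sigma,s,Z)},\qquad \mathbf q'=\mathbf o_Q,\qquad \boldsymbol\sigma'_i=\sum_{d}\mathbf o_{\rm Dir}(d)\,\tilde{\boldsymbol\sigma}_{i+d},\tag{1}$$
where $\tilde{\boldsymbol\sigma}_0=\mathbf o_\Sigma$ and $\tilde{\boldsymbol\sigma}_i=\boldsymbol\sigma_i$ for $i\ne0$. The *lookup model* $p(\cdot|x,w)$ is the state distribution after $T\ge1$ steps from $q_0$ on input $x$.

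These are the equations of the lookup pseudo-UTM [SSMT26, Proposition A.17].

**Definition 2.2.** A *task* consists of a finite input set $I$, a positive distribution $q$ on $I$, a target $y\colon I\to\{q_{\rm acc},q_{\rm rej}\}$ and a time $T$. Put
$$h_x(w)=1-p(y(x)|x,w),\qquad H=\sum_{x\in I} q(x)h_x^2.$$
A *classical solution* is a machine $M$ with $H([M])=0$. A *prior* is a positive continuous function $\varphi$ on $W$. For $\beta>0$, let $\mathcal Z=\int_W e^{-\beta H}\varphi$, and let $\langle\cdot\rangle$ denote expectation under $e^{-\beta H}\varphi/\mathcal Z$.

For a component $C$, write $w=(u,v)$ with $v\in W_C$, and $[M]=(u^*,v^*)$. The *susceptibility* is
$$\chi_x^C=-\frac1{\mathcal Z}\int_{W_C}H\,\bigl(h_x^2-H-\langle h_x^2-H\rangle\bigr)\,e^{-\beta H}\varphi\,dv,\tag{2}$$
with the integrand evaluated on the *slice* $u=u^*$.

This is the covariance formula of [SSMT26, Remark 2.18]. It is unchanged when $\varphi$ is rescaled.

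A *recoding* is a pair of permutations of $\Sigma$ and $Q$ fixing $\square,q_0,q_{\rm acc},q_{\rm rej}$. It acts on inputs, components and $W$ by relabelling.

### 2.2 Simulations

**Definition 2.3.** A *host* is a deterministic Turing machine with $\kappa\ge1$ tapes. Its *registers* are its state and its tape squares, the latter indexed relative to the heads. A noisy configuration assigns a distribution to each register.

To take a step, apply the transition function to independent samples of the state and the scanned squares. Record the marginal laws of the new state, the written symbols and the directions. Then update each tape by the last formula of (1).

This is the naive rule of [CM18], applied to the host.

**Definition 2.4.** A *simulation* of $(\Sigma,Q)$-machines on a host consists of the following data.

- For each component $C$, a block of *description squares*. The blocks are disjoint. Each square of the block is loaded with a distribution that is a real-analytic function of $w_C$ on the closed simplex $W_C$.
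- For each pair $(x,T)$, classical contents for all other registers and a running time $\tau\ge1$, both independent of $w$.
- A labelling of the host's states by the *verdicts* accept, reject and undecided.

Write $\hat p(q_{\rm acc}|x,w)$ and $\hat p(q_{\rm rej}|x,w)$ for the probabilities of the first two verdicts after $\tau$ steps. We require them to agree with $p$ at the vertices of $W$.

The simulation has *width $m$ over $k$ symbols* if each next-state block has at most $m$ squares, each supported on a fixed set of at most $k$ symbols. A host is *universal* if it carries a simulation for every $(\Sigma,Q)$.

The loading of a pseudo-UTM is the case $m=1$, $k=|Q|$. In every simulation $\hat p$ is a polynomial in the loaded probabilities, so it is analytic in $w$. We define $\hat h_x$, $\hat H$ and $\hat\chi$ from $\hat p$ as in Definition 2.2.

**Definition 2.5.** With $y$ ranging over $\{q_{\rm acc},q_{\rm rej}\}$ and $x,T,w$ arbitrary, a simulation is

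- *exact* if $\hat p(y|x,w)=p(y|x,w)$;
- *faithful* if $p(y|x,w)=1$ implies $\hat p(y|x,w)=1$;
- *$\delta$-accurate* if $|\hat p(y|x,w)-p(y|x,w)|\le\delta$.

It is *symmetric* if the conclusion of the symmetry theorem holds for it. That is, for every task, classical solution $M$, prior $\varphi$ and $\beta>0$,
$$\hat\chi_{g\cdot x}^{\,g\cdot C}=\hat\chi_x^C$$
whenever the recoding $g$ preserves $I$, $q$, $[M]$ and $\varphi$.

## 3 Structures in simulations

Our lower bounds use two features of a simulation: the supports of its registers, and the values of its loss on slices. In this section we also show that exactness is the condition for preserving susceptibilities, and that preserving the local zero set forces faithfulness.

### 3.1 Supports

A register *separates* a family of noisy configurations if no value lies in its support in all of them. The *predecessors* of a register are the state and the scanned squares, together with the square itself and its two neighbours when the register is a square. There are at most $\kappa+4$ predecessors.

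**Lemma 3.1.** *If a register separates a family of configurations after a step, then one of its predecessors separates the family before the step.*

*Proof.* Otherwise choose, for each predecessor, a value lying in its support throughout the family. The classical step on these values determines a value of the register. By Definition 2.3 this value has positive probability after the step in every member of the family. ∎

**Lemma 3.2.** *Every face $F$ of a simplex $W_C$ contains a point, called* generic, *at which the support of each square in the block of $C$ contains its support at every other point of $F$.*

*Proof.* The loaded probabilities form a finite set of analytic functions. Each of them that is not identically zero on $F$ vanishes only on a null subset of $F$. Choose a point outside these subsets. ∎

**Proposition 3.3.** *Suppose that, for every task and classical solution $M$, the loss $\hat H$ vanishes at all zeros of $H$ in some neighbourhood of $[M]$. Then the simulation is faithful.*

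*Proof.* Let $p(y|x,w)=1$. Shrinking the supports of the components of $w$ can only shrink the supports in (1). Hence $p(y|x,\cdot)=1$ on the smallest face $F$ of $W$ containing $w$. Any vertex $[M]$ of $F$ solves the task with the single input $x$ and target $y$. By hypothesis $\hat h_x$ vanishes on $F$ near $[M]$, so by analyticity it vanishes on $F$. ∎

In particular, a bound $\hat H=O(H)$ near every classical solution implies faithfulness.

### 3.2 Slices

Fix a task, a classical solution, a component $C$, a prior $\varphi$ and $\beta>0$. For $x,x'\in I$ put
$$D=h_x^2-h_{x'}^2,\qquad G(v)=\mathcal Z^{-1}\bigl(He^{-\beta H}(D-\langle D\rangle)\bigr)(u^*,v).\tag{3}$$

**Lemma 3.4.** *Let $\psi\ge0$ be continuous on $W_C$, and put $\varphi_R=\varphi+\psi(v)e^{-R\|u-u^*\|^2}$. As $R\to\infty$, the value of $\chi_{x'}^C-\chi_x^C$ under $\varphi_R$ tends to its value under $\varphi$ plus $\int_{W_C}G\psi\,dv$. The same holds for any simulation.*

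*Proof.* By (2), $\chi_{x'}^C-\chi_x^C=\int G\varphi\,dv$. On the slice, $\varphi_R=\varphi+\psi$ for every $R$. On $W$, we have $\varphi_R\to\varphi$ boundedly and almost everywhere, so $\mathcal Z$ and $\langle D\rangle$ tend to their values under $\varphi$. ∎

**Proposition 3.5.** *A simulation has $\hat\chi=\chi$ for all tasks, classical solutions, priors and $\beta$ if and only if it is exact.*

*Proof.* An exact simulation has $\hat h_x=h_x$, and so $\hat\chi=\chi$.

Conversely, fix $x$, $T$ and $y\in\{q_{\rm acc},q_{\rm rej}\}$. Let $\sigma$ be the first symbol scanned on input $x$, and choose $x'$ on which a different symbol is scanned first. Give the two inputs equal weight and target $y$. Let $M$ leave the tape and head unchanged, send $q_0$ to $y$, and fix the other states. Take $C=(\sigma,q_0,Q)$.

By Lemma 3.4, $G=\hat G$ for every prior and every $\beta$. Evaluate at the vertex of $W_C$ given by the terminal state other than $y$. There both models have loss $\frac12$ and $D=1$. Hence $(1-\langle D\rangle)/\mathcal Z$ is the same in both models. Let $\varphi$ run through probability densities concentrating at a point $w$. This gives
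$$(1-D(w))\,e^{\beta H(w)}=(1-\hat D(w))\,e^{\beta\hat H(w)}\qquad(\beta>0).$$
Letting $\beta\to0$ shows that $D=\hat D$. Then $H=\hat H$ wherever $D\neq1$, and this set is dense because $D$ is a polynomial with $D([M])=0$. Finally $h_x^2=H+D/2$, so $h_x=\hat h_x$. ∎

## 4 Theorems

The width bounds of this section hold for every host and every running time. The time bound holds for every width.

### 4.1 Width bounds from partitions

Let $S(n,j)$ be the number of partitions of an $n$-element set into $j$ nonempty blocks. Thus $S(n,2)=2^{n-1}-1$ and $S(n,3)=(3^{n-1}-2^n+1)/2$.

We use the topological Radon theorem [BB79]: a continuous map from a $(d+1)$-dimensional simplex to $\mathbb R^d$ takes a common value on two disjoint faces.

**Theorem 4.1.** *Consider a simulation of width $m$ over $k$ symbols.*

1. *We have $k^m\ge|Q|$.*
2. *If it is $\delta$-accurate for some $\delta<\frac12$, then $m(k-1)\ge|Q|-1$.*
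3. *If it is faithful, then $m\,S(k,2)\ge S(|Q|,2)$.*
4. *If it is exact, then $m\,S(k,3)\ge S(|Q|,3)$. In particular $k\ge3$.*

*Proof.* Let $C=(\#,q_0,Q)$. For $f\colon Q\to\{q_{\rm acc},q_{\rm rej},q_0\}$, take a classical machine that always rewrites the scanned symbol and moves right, and that passes from state $s$ to $f(s)$ on reading a blank. Let $w^f(v)$ be its code with the component $C$ replaced by $v\in\Delta Q$. On input $\#$ with $T=2$, the final state of $w^f(v)$ has the pushforward law $f_*v$. As $v$ varies, the host's initial configuration changes only in the block of $C$.

(1) Given distinct states $s,s'$, choose $f$ accepting one and rejecting the other. The final state of the host separates its runs at $v=e_s$ and $v=e_{s'}$. By repeated use of Lemma 3.1, some square of the block separates them initially. Choosing one string from the support of the block at each $e_s$ therefore gives $|Q|$ distinct strings.

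(2) The block is determined by $m(k-1)$ continuous real functions of $v$. If $m(k-1)\le|Q|-2$, there are $v,v'$ with disjoint supports and identical blocks. Let $f$ accept the support of $v$ and reject the other states. The lookup model accepts with probabilities $1$ and $0$, while the two runs of the host coincide. One of them has error at least $\frac12$.

(3) and (4). Let $j=2$ and $j=3$ respectively. Given a partition $Q=S_1\sqcup\dots\sqcup S_j$, let $f$ send the blocks, in order, to the first $j$ of the states $q_{\rm acc},q_{\rm rej},q_0$. Let $v_i$ be a generic point of the face $\Delta(Q\setminus S_i)$, and run the host on $w^f(v_1),\dots,w^f(v_j)$.

No verdict is possible in all $j$ runs. For $j=2$, faithfulness makes one run reject surely and the other accept surely. For $j=3$, exactness excludes the verdict of $S_i$ from the $i$th run. So the final state of the host separates the runs. By Lemma 3.1, some square in the block of $C$ has supports $A_1,\dots,A_j$ at $v_1,\dots,v_j$ with $\bigcap_iA_i=\emptyset$.

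The sets $U_i=\bigcap_{l\ne i}A_l$ are then pairwise disjoint. If $s\in S_i$, the vertex $e_s$ lies in $\Delta(Q\setminus S_l)$ for every $l\ne i$. By genericity, the support of the square at $e_s$ lies in $U_i$. In particular each $U_i$ is nonempty. Enlarge the $U_i$ to a partition of the symbols of this square into $j$ blocks.

The square and this partition determine $\{S_1,\dots,S_j\}$: group the states $s$ according to the block that contains the support at $e_s$. There are at most $m\,S(k,j)$ choices of square and partition. ∎

### 4.2 Width bounds from recoding symmetry

**Theorem 4.2.** *If $|\Sigma|\ge|Q|$, every symmetric simulation of width $m$ over $k$ symbols satisfies*
$$m(k-1)\ge\Bigl\lfloor\frac{|Q|-3}{2}\Bigr\rfloor.$$

*Proof.* Let $N$ be the right-hand side, and assume $N\ge1$. Choose distinct symbols $c_1,\dots,c_{2N}$ other than $\square,\#$, and distinct states $s_1,\dots,s_{2N}$ other than $q_0,q_{\rm acc},q_{\rm rej}$.

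Let $M$ always rewrite the scanned symbol and move right. Its next state is $q_{\rm rej}$ at the pairs $(c_j,s_j)$ and $(\sigma,q_{\rm rej})$, and $q_{\rm acc}$ at all other pairs. It solves the task of accepting the inputs $x_j=\#c_j$ with $T=2$. Write $\hat h_j=\hat h_{x_j}$. On the slice along $C=(\#,q_0,Q)$,
$$\hat h_j(e_{s_l})=\delta_{jl},\qquad \hat h_j(e_{q_{\rm rej}})=1.$$

Let $g_i$ exchange $c_{2i-1}\leftrightarrow c_{2i}$ and $s_{2i-1}\leftrightarrow s_{2i}$. It fixes $[M]$ and $C$. Put $D_i=\hat h_{2i-1}^2-\hat h_{2i}^2$. We first show that on the slice
$$D_l\circ g_i=(-1)^{\delta_{il}}D_l.\tag{4}$$

Fix $i$ and a $g_i$-invariant input distribution. Apply Lemma 3.4 to $x_{2i-1},x_{2i}$, with $\varphi=1$ and $\psi$ invariant under $g_i$. All the priors $\varphi_R$ are then invariant, so symmetry gives $\int\hat G\psi=0$. As this holds for every such $\psi$, we have $\hat G\circ g_i=-\hat G$.

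In particular $\hat G$ vanishes at the fixed point $e_{q_{\rm rej}}$. There $\hat H=1$ and $D_i=0$, so $\langle D_i\rangle=0$. Consequently, for every $\beta>0$,
$$(\hat HD_i)(v)\,e^{-\beta\hat H(v)}=-(\hat HD_i)(g_iv)\,e^{-\beta\hat H(g_iv)}.$$
The analytic function $\hat HD_i$ is nonzero at $e_{s_{2i-1}}$, hence on a dense subset of the slice. On that subset, varying $\beta$ gives $\hat H(g_iv)=\hat H(v)$, and then $D_i(g_iv)=-D_i(v)$. Both identities extend to the slice by continuity.

The sum $\hat H=\sum_jq(x_j)\hat h_j^2$ is thus $g_i$-invariant for all positive weights with $q(x_{2i-1})=q(x_{2i})$. Varying the other weights shows that $\hat h_j^2$ is $g_i$-invariant for each $j\notin\{2i-1,2i\}$. This proves (4).

Now take affine coordinates on $\Delta Q$, centred at its barycentre, consisting of $t_i=v(s_{2i-1})-v(s_{2i})$ and further coordinates fixed by every $g_i$. Each $D_l$ has a nonzero power series in these coordinates. Let $\mu_l$ be its least nonzero term in a graded monomial order, and let $A_{li}$ be the exponent of $t_i$ in $\mu_l$. By (4), the matrix $A$ is the identity modulo $2$, so $\det A\ne0$. Since $t_i\,\partial/\partial t_i$ multiplies each monomial by its exponent of $t_i$,
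$$\det\Bigl(t_i\frac{\partial D_l}{\partial t_i}\Bigr)_{l,i}=\det(A)\,\mu_1\cdots\mu_N+\text{higher terms}\ne0.$$
So the map $(D_1,\dots,D_N)$ has rank $N$ at some point of the slice. It is a polynomial function of the $m(k-1)$ real coordinates of the block of $C$, whence $N\le m(k-1)$. ∎

### 4.3 Time bounds from resolution

Let $\Phi$ be an unsatisfiable 3-CNF in variables $z_1,\dots,z_N$. In its *lifted search problem* of order $\ell$, Alice holds $a\in[\ell]^N$ and Bob holds $b\in\{0,1\}^{N\times\ell}$. They must find a clause of $\Phi$ falsified by the assignment $z_i=b_{i,a_i}$.

A *rectangle* is a product of a set of Alice's inputs and a set of Bob's inputs. A *rectangle-dag* for the problem is a rooted directed acyclic graph of out-degree at most two, with a rectangle at each node, such that:

- the root carries all pairs $(a,b)$;
- the rectangle of an internal node is covered by those of its children;
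- each leaf has one answer that is valid on its whole rectangle.

We use two published results.

**Theorem 4.3** ([GGKS20]). *There is a constant $c_0$ such that the following holds for $\ell=N^{c_0}$. If every resolution refutation of $\Phi$ contains a clause with at least $\omega$ literals, then every rectangle-dag for the lifted search problem has $N^{\Omega(\omega)}$ nodes.*

**Theorem 4.4** ([BG01]). *For all sufficiently large $r$ there is an unsatisfiable 3-CNF in $N=\Theta(r^2)$ variables that has a resolution refutation with $O(r^3)$ clauses, while each of its resolution refutations contains a clause with $\Omega(r)$ literals.*

Fix such a formula $\Phi$ and a short refutation of it, and put $\ell=N^{c_0}$. Let $J$ be the following list of bits, in this order:

- $\lceil\log_2\ell\rceil$ *pointer bits* for each variable, decoded by a fixed surjection onto $[\ell]$;
- a *table bit* for each $(i,j)\in[N]\times[\ell]$;
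- a *test bit* $(E,\mathbf j)$ for each clause $E$ of $\Phi$ and each choice $\mathbf j=(j_i)$ of pointers for the variables of $E$.

Each player's input defines a *pattern* in $\{0,1,*\}^J$:

| | Pointer bits | Table bits | Test bit $(E,\mathbf j)$ |
|---|---|---|---|
| Alice | a fixed encoding of $a$ | $*$ | $1$ if $\mathbf j$ agrees with $a$, else $*$ |
| Bob | $*$ | $b$ | $0$ if $z_i=b_{i,j_i}$ falsifies $E$, else $*$ |

A point of $[0,1]^J$ *fits* a pattern if it agrees with it at all positions not marked $*$. Two patterns *clash* at a position if one has $0$ there and the other has $1$. The patterns of Alice and Bob can clash only at a test bit $(E,\mathbf j)$, and in that case $E$ is a valid answer.

**Lemma 4.5.** *There are $\Sigma$, $Q$ and $T$, of size polynomial in $N$, and a face $F\cong[0,1]^J$ of $W$, which is a product of edges of distinct components, with the following property. On the empty input, the lookup model accepts surely at each point fitting a pattern of Alice, and rejects surely at each point fitting a pattern of Bob.*

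*Proof.* We first build a circuit with Boolean inputs $J$ and one gate for each clause of the refutation. A gate takes the value *accept*, the value *reject*, or a pair $(\lambda,j)$, where $\lambda$ is a literal and $j\in[\ell]$.

The gate of an axiom $E$ reads the pointers $\mathbf j$ of its variables, and then the table bits $(i,j_i)$. If one of these bits, taken as the value of $z_i$, satisfies a literal $\lambda$ of $E$, the gate outputs $(\lambda,j_i)$ for the first such literal. Otherwise it outputs accept or reject according as the test bit $(E,\mathbf j)$ is $1$ or $0$.

Now let $E$ be the resolvent of $E_1\ni z_i$ and $E_2\ni\neg z_i$, whose gates have values $u_1,u_2$.

- If $u_1$ is not of the form $(z_i,j)$, output $u_1$.
- Otherwise, if $u_2$ is not of the form $(\neg z_i,j')$, output $u_2$.
- Otherwise output accept if $j=j'$, and reject if $j\ne j'$.

Give the inputs the probabilities specified by a point of $[0,1]^J$, and apply each gate to independent samples of its arguments. We claim the following about every possible value of the gate of a clause $E$.

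**(A)** At a point fitting Alice's pattern, it is accept, or it is $(\lambda,a_i)$ for a literal $\lambda\in E$ on the variable $z_i$.

**(B)** At a point fitting Bob's pattern, it is reject, or it is $(\lambda,j)$ for a literal $\lambda\in E$ on $z_i$ that is satisfied by $z_i=b_{i,j}$.

For an axiom, Alice's pointers always select a test bit that she sets to $1$. In Bob's case the test bit is consulted only when $\mathbf j$ falsifies $E$, and he then sets it to $0$. This gives (A) and (B) for axioms.

For a resolvent, the first two cases preserve (A) and (B). In the third case, (A) gives $j=j'=a_i$, so the output is accept. Similarly (B) gives $b_{i,j}=1$ and $b_{i,j'}=0$, so $j\ne j'$ and the output is reject. The claim follows by induction. The empty clause has no literals, so its gate accepts surely for Alice and rejects surely for Bob.

It remains to realise the circuit by a machine. The machine has one tape square for each bit of $J$, followed by one for each gate in the order of the refutation. Its alphabet consists of $\square,0,1$ and the gate values. A non-terminal state consists of the current time and a memory. The direction of motion depends only on the time.

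In its first $|J|$ steps the machine moves right, writing bits. These steps use distinct write components. The face $F$ lets each of them range over the edge between $e_0$ and $e_1$, and fixes all other components.

For each gate in turn, the machine returns to the first square and sweeps right. It rewrites every symbol it passes, and stores in memory those that the gate consults. The order of $J$ makes this possible in one sweep. It then writes the value on the gate's square and clears the memory. Finally it reads the square of the empty clause and enters the corresponding terminal state, where it remains. The memory holds $O(\log\ell)$ bits or two gate values, so $|\Sigma|$, $|Q|$ and $T$ are polynomial in $N$.

Under (1), the time and the direction stay deterministic, and rewriting a square preserves its law. Each read is independent of the current memory. Hence each gate's square receives the law of that gate applied to independent samples. ∎

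**Theorem 4.6.** *There is $c>0$ such that the following holds for all large $n$. Let $|\Sigma|=|Q|=n$, and consider a faithful simulation on a host with $\kappa$ tapes, at most $K$ states and at most $K$ symbols. Its running time $\tau$ on the empty input with $T=n$ satisfies*
$$\log_2\tau+\kappa K\ge n^c.$$
*It suffices that the simulation be defined and faithful on one face of $W$ that is a product of edges.*

*Proof.* Choose $N=n^{\Omega(1)}$ so that the sizes in Lemma 4.5 are at most $n$, and pad with unused symbols and states. Fix a generic point on each edge defining $F$. Substituting these points for $*$ turns the players' patterns into points $w(a),w(b)\in F$. By faithfulness, the host accepts $w(a)$ surely and rejects $w(b)$ surely.

We convert the host into a rectangle-dag. Let $\operatorname{supp}_a(\rho,t)$ be the support of the register $\rho$ at time $t$ in the run on $w(a)$, and define $\operatorname{supp}_b(\rho,t)$ likewise. For a set $U$ of values of $\rho$, put
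$$\mathcal R(\rho,t,U)=\{a:\operatorname{supp}_a(\rho,t)\subseteq U\}\times\{b:\operatorname{supp}_b(\rho,t)\cap U=\emptyset\}.$$
For the root, take $\rho$ to be the state, $t=\tau$, and $U$ the set of accepting states. This rectangle contains all pairs.

Consider a nonempty $\mathcal R(\rho,t,U)$ with $t\ge1$. Partition its rows according to the tuple of supports $U_{\rho'}=\operatorname{supp}_a(\rho',t-1)$, where $\rho'$ runs over the predecessors of $\rho$. There are at most $2^{K(\kappa+4)}$ parts.

Within a nonempty part, Lemma 3.1 gives for every column $b$ a predecessor $\rho'$ with $\operatorname{supp}_b(\rho',t-1)\cap U_{\rho'}=\emptyset$. Partition the columns according to the first such $\rho'$. Each resulting rectangle lies inside $\mathcal R(\rho',t-1,U_{\rho'})$, which we make its child. Both partitions can be carried out by binary trees of rectangles.

Now consider a nonempty $\mathcal R(\rho,0,U)$. The register $\rho$ separates the initial configurations of every pair $(a,b)$ in it. It is therefore a description square belonging to one of the coordinates $J$. If the two patterns agreed at that coordinate, or one of them had $*$ there, the two supports would meet by Lemma 3.2. So the patterns clash there. The coordinate is then a test bit $(E,\mathbf j)$, and $E$ is valid on the whole rectangle. These nodes are the leaves.

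Only squares within distance $\tau$ of a head occur, so $O(\kappa\tau^2)$ pairs $(\rho,t)$ are used. The dag therefore has at most $\tau^2\,2^{O(\kappa K)}$ nodes. By Theorems 4.3 and 4.4 it has at least $N^{\Omega(\sqrt N)}$ nodes. Taking logarithms proves the theorem. ∎

**Remark 4.7.** For a fixed host, Theorem 4.6 gives $\tau\ge2^{n^{\Omega(1)}}$. For polynomial time and a fixed number of tapes, it gives $K\ge n^{\Omega(1)}$. An efficient faithful simulator must therefore grow with the machines it simulates, as a pseudo-UTM does. We have not determined the best exponent $c$; Theorem 5.3 shows that it is at most $1$.

## 5 Constructions

We now attain the upper bounds of Table 1. Put $n=\max(|\Sigma|,|Q|)$. Every loading below is linear and sends classical machines to classical descriptions. The hosts are given $T$ with the input and, unlike pseudo-UTMs, have no fixed period.

### 5.1 Circuits and selectors

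Consider circuits whose wires take values in $\{0,1,2,\bot\}$ and whose gates have at most four arguments. As in [SSMT26, Appendix A.2], each gate is applied to independent samples, even when a wire occurs twice among its arguments. We identify the three verdicts with $0,1,2$.

**Lemma 5.1.** *There is a host which, given a classical listing of a circuit and one noisy square for each of its inputs, produces a verdict with the law of the output wire. Its running time is polynomial in the size of the circuit.*

*Proof.* The host keeps one square per wire on a data tape. Its state consists of a control part and four data slots. The control part, the head movements and the other tapes never depend on the slots or on the data tape, so they remain deterministic.

To evaluate a gate, the host visits its arguments in separate steps and copies each into a slot. It then writes the result on the gate's square and clears the slots. At all other steps it rewrites the scanned data symbol, which preserves that square's law. Each step samples the state and the scanned square independently, so the joint law of the slots is the product of the laws of the arguments. Finally the host copies the output wire into a slot and keeps it as its verdict. ∎

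**Definition 5.2.** A *code* for a finite set $Z$ is a family of maps $f\colon Z\to\{0,1,2\}$. It stores $\mu\in\Delta Z$ as the block of wires $(f_*\mu)_f$.

A *selector* for the code is a circuit whose inputs are such a block and one wire $a_z$ for each $z\in Z$. Whenever the block stores $e_z$ and $a_z$ is a point mass, its output must be $a_z$, whatever the other inputs are.

Fix codes and selectors for $\Sigma$, $Q$ and $\mathrm{Dir}$. After applying $f_*$, each sum in (1) is an average
$$\sum_{z\in Z}\mu(z)\,a_z\tag{5}$$
of laws on $\{0,1,2\}$. The verdict is one more such average, of constants over the final state.

Replace each average by a selector, keeping only the squares $|i|\le T-t$ at time $t$. This gives a circuit in which selectors are nested to depth $3T+1$. A fixed host can list this circuit from $(|\Sigma|,|Q|,x,T)$ and then evaluate it by Lemma 5.1.

Suppose $w$ agrees with $[M]$ at every transition used by $M$ on $x$. By induction and Definition 5.2, the blocks of the successive configurations are then those of the classical run. So the construction is a simulation. Moreover, for a classical solution, $\hat h_x$ vanishes on the slice along any component that the run on $x$ does not use. This is the only property of the model used in the proof of [SSMT26, Theorem 4.5]. Hence *every simulation in this section satisfies the rank bound*.

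For example, take the code given by binary digits, with a tree of multiplexers as selector. This gives the rank bound at width $\lceil\log_2|Q|\rceil$ in polynomial time.

### 5.2 Exact simulation from long codes

**Theorem 5.3.** *There is a universal host with the following two simulations for every $(\Sigma,Q)$. Both run in time $2^{O(n)}\operatorname{poly}(|x|+T)$.*

1. *An exact simulation of width $S(|Q|,3)$ over three symbols.*
2. *A simulation of width $S(|Q|,2)$ over two symbols, with $h_x\le\hat h_x\le2h_x$ on $W$ for every task. In particular it is faithful, and $H\le\hat H\le4H$.*

*Proof.* (1) Use the code consisting of all maps $f\colon Z\to\{0,1,2\}$. The selector is a complete ternary tree of multiplexers with one level for each $z\in Z$. Level $z$ is addressed by $a_z$, and the leaf reached by the addresses $f(z)$ is the wire $f_*\mu$. Its output has law
$$\sum_f\Bigl(\prod_{z'}a_{z'}(f(z'))\Bigr)f_*\mu
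=\sum_z\mu(z)\sum_f\Bigl(\prod_{z'}a_{z'}(f(z'))\Bigr)e_{f(z)}
=\sum_z\mu(z)\,a_z.$$
Every average (5) is thus computed exactly.

The description needs only one map for each partition of $Z$ into $\min(3,|Z|)$ blocks. Every other map factors through one of these, so its wire is obtained by a gate with one argument.

(2) Use all maps $Z\to\{0,1\}$ and binary trees, storing one map for each partition into two blocks. By the same calculation, the final block contains Boolean wires that equal $1$ with probabilities $p_{\rm a}=p(q_{\rm acc}|x,w)$ and $p_{\rm r}=p(q_{\rm rej}|x,w)$.

Replace the last selector by a gate that accepts if the first wire is $1$, rejects if only the second is $1$, and is otherwise undecided. For an accepting target, $\hat h_x=h_x$. For a rejecting target,
$$\hat h_x=1-(1-p_{\rm a})p_{\rm r}=h_x+p_{\rm a}p_{\rm r},$$
and $0\le p_{\rm a}p_{\rm r}\le p_{\rm a}\le h_x$. ∎

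By Theorem 4.1, both widths are optimal for every $|Q|$.

### 5.3 Symmetric simulation from one-hot codes

**Theorem 5.4.** *There is a universal host with a symmetric $\delta$-accurate simulation of width $|Q|$ over two symbols, for every $(\Sigma,Q)$ and every $\delta\in(0,\frac12)$. Its running time is polynomial in $n$, $|x|$, $T$ and $\log(1/\delta)$.*

*Proof.* We identify a Boolean wire with its probability of being $1$, and store $\mu$ as the wires $b_z=\mu(z)$. Suppose for now that an auxiliary Boolean wire $\xi$ is available. The conjunction of $R$ copies of it is a wire $\theta=\xi^R$, where $R$ is chosen below.

*The selector.* For $i=0,1,2$, conjunctions and disjunctions give a Boolean wire
$$P_i=1-\prod_z\bigl(1-\theta\,b_z\,a_z(i)\bigr).$$
Let $X$ be the least $i$ whose wire equals $1$, or $\bot$ if there is none. Repeat the following $2R$ times: replace $X$ by the first of two copies of $X$ that is not $\bot$, or by $\bot$ if both are. Output the result unless it is $\bot$. In that case output the wire defined like the original $X$ but with $\theta=1$, reading $\bot$ as $0$.

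If the block stores $e_z$ and $a_z=e_i$, only the $i$th wire can equal $1$, and with $\theta=1$ it surely does. So this is a selector for every value of $\xi$.

*Accuracy at $\xi=\frac12$.* Suppose every input probability is within $\varepsilon\le1/(2n)$ of its value in (5). Put $A_i=\sum_zb_za_z(i)$ and $A=\sum_zb_z\in[\frac12,\frac32]$.

Initially $X=i$ with probability $\theta A_i(1-O(\theta))$, where $\theta=2^{-R}$. Each repetition preserves the ratios of these probabilities and squares the probability of $\bot$. For large $R$, the latter ends at most $(1-\theta/4)^{\theta^{-2}}=O(\theta)$. The output is therefore $i$ with probability $A_i/A+O(\theta)$.

We have $|A_i/A-A_i|\le|1-A|\le n\varepsilon$, and $A_i$ is within $(n+1)\varepsilon$ of its exact value. So the output error is at most $3n\varepsilon+O(\theta)$. By induction on the depth, all errors are $O((3n)^{3T+1}\theta)$. A suitable $R=O(T\log n+\log(1/\delta))$ makes them at most $\min(\delta/2,1/(2n))$.

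*Supplying $\xi$.* Let $g(w,\xi)$ be the probability of a given verdict, and let $\varsigma$ be the number of wires in the circuit built so far. In total variation, the output of a gate changes by at most the sum of the changes in its arguments. Hence $g$ is $L$-Lipschitz for the maximum norm, with $L=4^{\varsigma}$. Put $\eta=\delta/(4L)$, so that $\eta<1/n$.

Take the exclusive-or of all description bits. Then replace this wire $R'=\lceil2\log_2(1/\eta)\rceil$ times by the exclusive-or of two copies of itself. This uses polynomially many gates and yields a wire $\xi$ with
$$1-2\xi=\prod_j(1-2w_j)^{2^{R'}},$$
where $w_j$ runs over all coordinates of $w$.

If some $w_j$ lies in $[\eta,1-\eta]$, then $|1-2\xi|\le e^{-2/\eta}\le\eta$. Otherwise $w$ is within $\eta$ of a vertex, where $g$ does not depend on $\xi$. In either case
$$|g(w,\xi)-g(w,\tfrac12)|\le2L\eta=\delta/2.$$
So the simulation is $\delta$-accurate.

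*Symmetry.* Recoding permutes the coordinates of $w$, so it leaves $\xi$ unchanged. The output law of the selector is unchanged when the pairs $(b_z,a_z)$ are permuted. By induction on time, recoding $x$ and $w$ permutes the wires within each block accordingly. Since recodings fix the terminal states, the law of the verdict is unchanged. This is the conclusion of [SSMT26, Lemma 4.11], which is all that the proof of the symmetry theorem requires of the model. ∎

For a fixed task, prior and $\beta$, formula (2) shows that the susceptibilities of these simulations converge to the lookup susceptibilities as $\delta\to0$. By Theorem 4.1, none of them is faithful once $|Q|\ge4$.
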